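# Distributions of runs that are Poisson binomial in large samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which run statistics in Takahashi's parameterized family are distributed as sums of independent Bernoulli variables when the sample size $n$ is large. The trials are i.i.d. and binary, and $0$ has probability $p$. For $m\ge3$, the number of nonoverlapping runs $0^m$ has this property for all large $n$ if $p\le(m-1)/(m+1)$, and for only finitely many $n$ otherwise. For Mood's number of runs of size exactly $m$, the threshold is $(m/(m+2))^2$. For $\mu$-overlapping runs with $\mu\ge1$, it is necessary that $\mu+1$ divide $m+1$, and this is sufficient when $(m-\mu)(1-p)p^\mu\ge20(\mu+1)$. For a fixed parameter vector we give a sufficient condition for small $p$ and an obstruction for all $p$.

Mathematics Subject Classification: 60C05, 62E15, 26C10, 05A15

## 1 Introduction

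We study the zeros of the probability generating functions of run statistics. Let $X_1,X_2,\ldots$ be i.i.d. with $\Pr(X_i=0)=p$ and $\Pr(X_i=1)=q=1-p$, where $0<p<1$. For $x\in\{0,1\}^n$ write $x1=0^{\ell_1}1\cdots0^{\ell_b}1$ with $\ell_\nu\ge0$, and call the words $0^{\ell_\nu}1$ *blocks*. The following statistics have the form $\sum_\nu f(\ell_\nu)$.

(i) $D_{n,(m_1,\ldots,m_h)}$, where $1\le m_1<\cdots<m_h$ and $f(\ell)=\#\{i:m_i\le\ell\}$ [15].

(ii) $N_{n,m,\mu}$ for $0\le\mu<m$, the $\mu$-overlapping count of $0^m$ [2, 15]. It is (i) with the infinite sequence $m_i=\mu+i(m-\mu)$.

(iii) $N_{n,m}=N_{n,m,0}$ and $M_{n,m}=N_{n,m,m-1}$, the nonoverlapping and overlapping counts [5, 8].

(iv) $E_{n,m}$, where $f$ is the indicator of $\ell=m$ [10].

Many exact formulae for these distributions are known [4], and Takahashi [15] derives formulae for all four by one method. His formulae are alternating sums and do not show the shape of the distributions.

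A distribution is *Poisson binomial* if it is that of a finite sum of independent Bernoulli variables. Equivalently, its generating polynomial has only real zeros. Such a distribution is log-concave (with no gaps in its support), its modes are within distance one of its mean, and the tail bounds for independent trials apply to it [11].

In this paper we ask which of (i)–(iv) are Poisson binomial for large $n$. Theorem 3.1 gives the complete answer for $N_{n,m}$, $M_{n,m}$ and $E_{n,m}$. It gives the answer for $N_{n,m,\mu}$ when $m$ exceeds an explicit bound depending on $\mu$ and $p$, and partial answers for (i) with $h$ fixed.

We have not found this question in the literature on runs. The closest results concern rational generating functions with numerator $1$. Tran and Zumba [16] show that, for $c\ne0$, all coefficients of $1/(1+cz+bz^2+tz^3)$ have only real zeros in $t$ if and only if $-1\le b/c^2\le1/3$. For the denominator belonging to $N_{n,3}$ this is our condition $p\le1/2$. Further cubic denominators are treated in [17]. Forgács and Tran [6, 7] give sufficient conditions for eventual reality of the zeros for $1/(U(z)+tz^dV(z))$, where $U$ and $V$ have only real zeros. Our denominators are not of this type when $m$ is large.

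We take from [6, 7] the use of the two roots of least modulus, and of exponential sums over roots of unity near the ends of the zero set. We replace their counting of sign changes by a compactness argument, which also covers the threshold cases, where all roots can have the same modulus. Our analytic obstructions use the principle of Beraha, Kahane and Weiss [3] and Sokal [14] that zeros accumulate where dominant roots tie.

Section 2 gives general criteria for real zeros. Section 3 states the main theorem and computes the generating functions. Sections 4–6 contain its proof.

## 2 Real zeros and roots of least modulus

We begin with three local lemmas. For $k\ge2$ and $0\le s<k$ let $\Phi_{k,s}(x)=\sum_{g\ge0}x^g/(kg+s)!$. The first lemma is essentially classical, cf. [12].

**Lemma 2.1.** *Let $L$ be a nonzero real polynomial whose zeros, if any, are negative. Then $\sum_gL(kg+s)x^g/(kg+s)!$ has only simple negative zeros.*

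Proof) An entire function that is positive at $0$ has a totally nonnegative Toeplitz matrix of coefficients if and only if it equals $ce^{\gamma x}\prod(1+\alpha_\nu x)$ with $\gamma,\alpha_\nu\ge0$ [1]. The matrix of $\Phi_{k,s}$ is a submatrix of that of $e^x$. So $\Phi_{k,s}$, which has order $1/k$, has only negative zeros.

Let $H$ be nonconstant, of order less than one, with only negative zeros $-x_\nu$, and let $\beta\ge0$. The function $\beta+xH'/H=\beta+\sum x/(x+x_\nu)$ is nonreal off the real axis, is positive for $x>0$, and has positive derivative between its poles. Hence the nonzero zeros of $xH'+\beta H$ are negative, and a multiple one is a zero of $H$ of higher multiplicity.

Now $kx\Phi_{k,s}'+s\Phi_{k,s}$ equals $\Phi_{k,s-1}$ for $s\ge1$ and $x\Phi_{k,k-1}$ for $s=0$. Going once around this cycle excludes multiple zeros of $\Phi_{k,s}$. Finally, each linear factor of $L$ acts as a multiple of $x\frac d{dx}+\beta$ with $\beta>0$. ∎

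Write $A^*(\sigma)=\overline{A(\bar\sigma)}$.

**Lemma 2.2.** *Let $F_n=F_n^*$ and $A_n$ be analytic in a disc about $0$, with $A_n$ zero-free. Suppose that, uniformly,*
$$F_n=A_n+A_n^*+o(|A_n|+|A_n^*|),\qquad A_n'/(\lambda_nA_n)\to g,$$
*where $\lambda_n\to+\infty$ and $g(0)\notin\mathbb R$. Then no sequence of nonreal zeros $\sigma_n$ of $F_n$ tends to $0$.*

Proof) For such a sequence $\log|A_n(\sigma_n)/A_n(\bar\sigma_n)|\to0$. This quantity equals $-2\lambda_n\operatorname{Im}\sigma_n\,(\operatorname{Im}g(0)+o(1))$, so $\lambda_n\operatorname{Im}\sigma_n\to0$.

Put $x_n=\operatorname{Re}\sigma_n$. Along a subsequence, $F_n(x_n+\xi/\lambda_n)/|A_n(x_n)|$ converges locally uniformly to $\beta e^{g(0)\xi}+\bar\beta e^{\overline{g(0)}\xi}$ with $|\beta|=1$. The limit has simple zeros, but the two zeros $\pm i\lambda_n\operatorname{Im}\sigma_n$ both tend to $0$. This contradicts Hurwitz's theorem. ∎

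**Definition 2.3.** Let $d\ge2$, and let $a,\psi$ be analytic at $0$ with real coefficients and $a(0)=1$. We call $(d,r,a,\psi)$ *admissible* if one of the following holds for some $\gamma>0$.

1. $r=1$ and $\psi(\tau)=\gamma\tau+O(\tau^2)$.
2. $r\ge2$, $r\mid d$, $d>r(r+1)$, and
$$\psi(\tau)=\frac{\gamma\tau^r}{1-\tau}+O(\tau^{2r}),\qquad a(\tau)=\frac{1-p\tau}{(1-\tau)^2}+O(\tau^r).$$

**Lemma 2.4.** *Let $(d,r,a,\psi)$ be admissible, $0\le l<d$ and $0<\vartheta<1$. For infinitely many $n$ let $F_n(\tau)=\tau^lH_n(\tau^d)$, where $H_n$ is analytic with real coefficients. Suppose that, uniformly in a fixed disc about $0$,*
$$F_n(\tau)=\sum_{\omega^d=1}\omega^{-l}a(\omega\tau)e^{n\psi(\omega\tau)}+O(\vartheta^n).\tag{1}$$
*If $r=1$, a further error $O(|\tau|\max_\omega|e^{n\psi(\omega\tau)}|)$ is allowed. Then there is no sequence $\tau_n\to0$ with $F_n(\tau_n)=0$ and $\tau_n^d\notin\mathbb R$.*

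Proof) Suppose there is one. Put $k=d/r\ge2$, $l=j+rs$ with $0\le j<r$, $\zeta=e^{2\pi i/d}$, $\psi=\gamma\tau^r(1+b(\tau))$ and $y=n\gamma\tau^r$. The sum in (1) equals
$$\sum_{\nu=0}^{k-1}\zeta^{\nu l}\,T_n(\zeta^{-\nu}\tau),\qquad T_n(\tau)=e^y\sum_{\omega^r=1}\omega^{-j}a(\omega\tau)e^{yb(\omega\tau)}.\tag{2}$$
We may assume that $\lambda_n=n\gamma|\tau_n|^r$ is bounded or tends to infinity.

*Case 1: $\lambda_n$ is bounded.* Regard $y$ as an independent variable. The coefficient of $\tau^j$ in $a(\tau)e^{y(1+b(\tau))}$ is $\sum_gL(g)y^g/g!$. Here $L=1$ if $j=0$, and for $1\le j<r$,
$$L(g)=[\tau^j]\frac{1-p\tau}{(1-\tau)^{g+2}}=\frac{g+1+qj}{j!}\prod_{\nu=2}^{j}(g+\nu).$$
With $\epsilon_n=(n\gamma)^{-1/r}$, (1) and (2) give
$$\epsilon_n^{-j}\xi^{-l}F_n(\epsilon_n\xi)\to d\sum_g\frac{L(kg+s)}{(kg+s)!}\,\xi^{dg}$$
uniformly on circles about $0$, hence on discs. Both sides are real analytic functions of $\xi^d$. By Lemma 2.1 and Hurwitz's theorem, the left side has no bounded sequence of zeros with $\xi^d$ nonreal.

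*Case 2: $\lambda_n\to\infty$.* We claim that for a small fixed $\delta>0$, as $\tau\to0$ and $y\to\infty$,
$$\log|T_n(\tau)/\tau^j|\le\operatorname{Re}y+o(|y|),\quad\text{with equality if }|\arg\tau|\le\pi/d+\delta.\tag{3}$$
This is clear for $r=1$. For $r\ge2$ we have $b(\tau)=\tau+O(\tau^2)$. Put $\eta=y\tau$. In the stated sector, $|\arg\eta|\le(r+1)(\pi/d+\delta)<\pi/r$. It suffices to consider two kinds of sequences.

- If $\eta$ is bounded, we use $a(\xi/y)e^{yb(\xi/y)}\to e^\xi$ to get $e^{-y}T_n=r\eta^j(\Phi_{r,j}(\eta^r)+o(1))$. By Lemma 2.1, $\Phi_{r,j}(\eta^r)$ stays away from $0$ in the sector.
- If $\eta\to\infty$, then $e^{-y}T_n=\sum_\omega\omega^{-j}e^{\omega\eta+o(|\eta|)}$, and the term $\omega=1$ dominates in the sector. Also $|\eta|+\log(1/|\tau|)=o(|y|)$.

This proves (3).

By symmetry we may assume $\arg\tau_n\to\theta\in[0,\pi/d]$. Since $\lambda_n=o(n)$ and $\log(1/|\tau_n|)=O(\log n)$, the errors in (1) are negligible compared with the largest term of (2). If $\theta<\pi/d$, the term $\nu=0$ dominates by (3), so $F_n(\tau_n)\ne0$.

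If $\theta=\pi/d$, put $\tau=|\tau_n|e^{i\pi/d+\sigma}$ and $A_n(\sigma)=e^{-i\pi l/d}T_n(\tau)$. After multiplication by $e^{-i\pi l/d}$, the terms $\nu=0,1$ of (2) are $A_n$ and $A_n^*$. They dominate for small $\sigma$. By (3), the harmonic functions $\lambda_n^{-1}\log|A_n/\tau_n^j|$ converge uniformly to $\operatorname{Re}e^{i\pi/k+r\sigma}$. Hence $A_n'/(\lambda_nA_n)\to re^{i\pi/k+r\sigma}$ on a smaller disc, and Lemma 2.2 gives a contradiction. ∎

Now let $P_n(t)$ be probability generating polynomials with
$$1+qz\sum_{n\ge0}P_n(t)z^n=\frac{C(z,t)}{Q(z,t)},\tag{4}$$
where $C,Q$ are real polynomials and $Q=1-cz+O(z^2)$ for a constant $c\ne0$. A *root* is a zero of $Q(\cdot,t)$. Let $\rho(t)$ be the least modulus of a root, and call the roots of this modulus *minimal*. The function $\rho$ is positive, finite and continuous.

By the residue theorem, $qP_n(t)$ is an integral over a circle plus contributions from the roots inside it. A simple root with $Q_t\ne0$ contributes
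$$-\frac C{Q_z}z^{-n-2}=\frac C{Q_t}\frac{dz}{dt}z^{-n-2}.\tag{5}$$
We use the following conditions. The last two refer to a given real $t$.

**(A)** $C\ne0$ and $Q_t\ne0$ at every minimal root. At $t=1$ the only minimal root is the simple root $z=1$.

**(B)** There are admissible $(d,r,a,\psi)$, real constants $\kappa>0$ and $c_0\ne0$, and an integer $n_0$ with the following properties for small $\tau$ and $t=\kappa\tau^{-d}$. Every minimal root has the form $\omega\tau e^{-\psi(\omega\tau)}$ with $\omega^d=1$. The function $F_n=c_0\tau^nP_{n+n_0}(t)$ satisfies (1) with $l\equiv n\pmod d$.

**(C)** The minimal roots are one real root, possibly multiple, or two simple nonreal conjugate roots.

**(C′)** One minimal root is real and multiple, and all other minimal roots are simple.

Let $\mathbb H$ be the upper half-plane.

**Lemma 2.5.**

1. *If (B) holds, and (C) holds for all real $t$, then $\log\rho$ is harmonic in $\mathbb H$.*
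2. *If (A) holds and $\log\rho$ is harmonic in $\mathbb H$, then each $t\in\mathbb H$ has exactly one minimal root $Z(t)$. It is simple and analytic in $t$.*

Proof) The logarithm of the spectral radius of an analytic matrix function is subharmonic [13, Section 6.4]. Applied to a companion matrix, this shows that $u=-\log\rho$ is subharmonic on $\mathbb C$.

Part 1. By (B), $u=\frac1d\log|t|+O(1)$ at infinity. So the measure $\Delta u/2\pi$ has total mass $1/d$.

For real $t$, let $\theta(t)\in[0,\pi]$ be the argument of the minimal root in $\overline{\mathbb H}$. It is continuous by (C). By (B), it converges to an even multiple of $\pi/d$ as $t\to+\infty$ and to an odd multiple as $t\to-\infty$.

Near a real point with $0<\theta<\pi$ we have $u=\max(-\log|z|,-\log|z^*|)$ for an analytic root $z(t)$. Where $\theta'\ne0$, the normal derivative of $u$ jumps by $2|\theta'|$ across the real axis, by the Cauchy–Riemann equations. So the real axis carries mass at least $\frac1\pi\int|\theta'|\ge1/d$, and none remains for $\mathbb H$.

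Part 2. Near $t=1$, $\rho$ is the modulus of an analytic root. By harmonicity this root continues to an analytic $Z$ on $\mathbb H$ with $|Z|=\rho$ and $Q(Z(t),t)=0$. Let $\rho_2$ be the least modulus of a zero of $Q/(1-z/Z)$. Then $\log(\rho/\rho_2)$ is subharmonic, nonpositive, and negative near $t=1$. So it is negative throughout $\mathbb H$. ∎

**Theorem 2.6.** *Assume (A) and (B). Assume also that $\log\rho$ is harmonic in $\mathbb H$ and that every real $t$ satisfies (C) or (C′). Then $P_n$ has only real zeros for all large $n$.*

Proof) Otherwise there are zeros $t_n\in\mathbb H$ of $P_n$ converging, along a subsequence, to some $t_*\in\overline{\mathbb H}\cup\{\infty\}$.

Suppose $t_*=\infty$, and fix $l$ by passing to a subsequence. In (B), $\tau^{-l}F_n$ is a Laurent polynomial in $\tau^d$. It is a polynomial because $F_n$ is bounded near $0$ and $l<d$. Lemma 2.4 excludes this case.

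If $t_*$ has a single simple minimal root, its contribution (5) dominates near $t_*$, so $P_n(t_n)\ne0$. By Lemma 2.5 this covers $t_*\in\mathbb H$.

Suppose $t_*$ is real and the minimal roots are a simple conjugate pair. Label their local branches $z,z^*$ so that $z=Z$ in $\mathbb H$. The harmonic function $\log|z^*/z|$ vanishes on the real axis and is positive above it. Hopf's lemma gives $z'(t_*)/z(t_*)\notin\mathbb R$. Lemma 2.2, with $A_n$ equal to (5) and $\lambda_n=n$, excludes this case.

Finally, suppose $t_*$ has a real minimal root $z_*$ of multiplicity $\nu\ge2$. Since $Q_t\ne0$, we can write $t=t_*\pm\tau^\nu$ so that the roots near $z_*$ are $z_*e^{-\psi(\omega\tau)}$, $\omega^\nu=1$. Here $\psi$ has real coefficients, $\psi(0)=0$ and $\psi'(0)>0$.

As $t\to t_*$ in $\mathbb H$, $Z(t)$ tends to a minimal root. On the rays $\arg\tau=\pm\pi/(2\nu)$ we have $\rho(t)\le|z_*|-c|t-t_*|^{1/\nu}$ with $c>0$, so the limit is not a simple root. Therefore it is $z_*$, and $|z_*|/\rho(t)=\max_\omega|e^{\psi(\omega\tau)}|$ near $t_*$.

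The other minimal roots at $t_*$ and the remaining integral contribute $O(\rho(t)^{-n})$. By (5), a constant multiple of $z_*^n\tau^{\nu-1}P_n(t_*\pm\tau^\nu)$ satisfies the hypotheses of Lemma 2.4 with $(d,r,l)=(\nu,1,\nu-1)$. This is again a contradiction. ∎

**Lemma 2.7.** *Assume (A), and let $Q=U(z)-tz^dV(z)$ with $U,V$ coprime. Suppose $P_n$ has only real zeros for infinitely many $n$. Then $\log\rho$ is harmonic in $\mathbb H$. If, moreover, all minimal roots at a real $t_*$ are simple, then $\operatorname{Re}\frac d{dt}\log z$ at $t_*$ is the same for all of them.*

Proof) The roots solve $\phi(z)=t$, where $\phi=U/(z^dV)$. If two branches had equal moduli on an open set, then $\phi(\omega z)\equiv\phi(z)$ for some $\omega\ne1$ with $|\omega|=1$. Then $\omega$ would be a minimal root at $t=1$, contrary to (A).

So a dense set of $t$ has a single simple minimal root, and there $\frac1n\log|P_n|\to-\log\rho$. Along the given subsequence, these functions are harmonic in $\mathbb H$ and bounded above by $\log^+|t|$. Harnack's theorem and the continuity of $\rho$ give the first claim.

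Near $t_*$, the root $Z$ of Lemma 2.5 agrees with one local branch $z_0$. By continuity $z_0$ is minimal on a real neighbourhood of $t_*$. For any other minimal branch $z_1$, the function $\log|z_1/z_0|$ on the real axis has a local minimum at $t_*$, so its derivative vanishes. ∎

We also need a case of Fejér's bound for lacunary polynomials (see [9]).

**Lemma 2.8.** *If $2\le d\le M$, then $1-z+\sum_{j=d}^Mc_jz^j$ has a zero with $|z|\le M/(d-1)$.*

Proof) Differentiate the reversed polynomial $w^M-w^{M-1}+\sum c_jw^{M-j}$ exactly $M-d+1$ times. The result vanishes at $(d-1)/M$. Apply the Gauss–Lucas theorem. ∎

## 3 Poisson binomial distributions of runs

In the following theorem, $p$ and the parameters of the statistic are fixed while $n$ grows.

**Theorem 3.1 (main theorem).**

1. *Let $m\ge3$. If $p\le\frac{m-1}{m+1}$, then $N_{n,m}$ is Poisson binomial for all large $n$. Otherwise it is Poisson binomial for only finitely many $n$. For $m\le2$ it is Poisson binomial for all $n$ and $p$.*
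2. *Let $m\ge1$. If $p\le\big(\frac m{m+2}\big)^2$, then $E_{n,m}$ is Poisson binomial for all large $n$. Otherwise it is Poisson binomial for only finitely many $n$.*
3. *Let $1\le\mu<m$.*
   - *(a) If $\mu+1$ does not divide $m+1$, then $N_{n,m,\mu}$ is log-concave for only finitely many $n$.*
   - *(b) If $m+1<(\mu+1)(\mu+3)$, it is Poisson binomial for only finitely many $n$.*
   - *(c) If $\mu+1$ divides $m+1$ and $(m-\mu)qp^\mu\ge20(\mu+1)$, it is Poisson binomial for all large $n$.*
4. *Let $1\le m_1<\cdots<m_h$.*
   - *(a) If some $j\ge2$ satisfies $(m_j+1)/j<m_i/i$ for all $i\ne j$, then $D_{n,(m_1,\ldots,m_h)}$ is log-concave for only finitely many $n$.*
   - *(b) There is an absolute constant $p_0>0$ such that, if $p\le p_0$ and $m_i+1\ge i(m_1+1)$ for all $i$, it is Poisson binomial for all large $n$.*

**Example 3.2.** Let $p=1/2$, and let $n$ be large in terms of $m$.

1. $N_{n,m}$ is Poisson binomial for every $m$, while $M_{n,m}$ is not log-concave for any $m\ge2$.
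2. $E_{n,m}$ is Poisson binomial if and only if $m\ge5$.
3. For $m\ge161$, $N_{n,m,1}$ is Poisson binomial if and only if $m$ is odd.

Let $P_n$ be the generating polynomial of the statistic under consideration, and let $R=\sum_{\ell\ge0}t^{f(\ell)}(pz)^\ell$. By the decomposition into blocks, the left side of (4) equals $1/(1-qzR)$. For (i) and (ii) we have $t^{f(\ell)}=1+(t-1)\sum_{m_i\le\ell}t^{i-1}$, and so
$$\frac1{1-qzR}=\frac{1-pz}{1-z-qz(t-1)\sum_it^{i-1}(pz)^{m_i}}.\tag{6}$$
For $N_{n,m,\mu}$ put $d=m-\mu$, $r=\mu+1$ and $\varepsilon=qp^\mu$. Then (4) holds with
$$C=1-tp^dz^d,\qquad(1-pz)Q=(1-z)(1-tp^dz^d)-q(t-1)p^mz^{m+1}.\tag{7}$$
The right side vanishes at $z=1/p$, so $Q$ is a polynomial. For $E_{n,m}$ put $d=m+1$ and $r=1$. Then (4) holds with
$$C=1-pz,\qquad Q=1-z-q(t-1)p^mz^d(1-pz).\tag{8}$$

**Lemma 3.3.** *In (7) and (8) assume $d\ge2$ and $r\mid d$, and write $Q=U-tz^dV$.*

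1. *$U$ and $V$ are coprime, and (A) holds.*
2. *For $t=\tau^{-d}/V(0)$ and small $\tau$, the $d$ smallest roots are $\omega\tau e^{-\psi(\omega\tau)}$, $\omega^d=1$, where $\psi$ has the expansion in Definition 2.3. If $r=1$ or $d>r(r+1)$, then (B) holds.*
3. *In (7), each $t\ge0$ has a single minimal root, which is simple and positive.*

Proof) Part 1 is immediate for (8). In (7), $Q(z,1)=(1-z)(1-p^dz^d)/(1-pz)$ and $(1-pz)V=p^d(1-z+\varepsilon z^r)$. A common zero would satisfy $|z|=1/p$, $z\ne1/p$ and $|1-z|=q/p$, which is impossible. So $U,V$ are coprime, and $Q_t\ne0$ at every root. If $C=0$ at a root, then (7) forces $t=1$. There the only minimal root is $z=1$, and $C(1,1)\ne0$.

Part 2. The small roots solve $z^dV(z)/(V(0)U(z))=\tau^d$. Thus $z=\tau e^{-\psi(\tau)}$, where $d\,\psi(\tau)=\log\frac{V(z)}{V(0)U(z)}$. In (8) this logarithm is $qz+O(z^2)$. In (7) it is
$$\log\frac{1-z+\varepsilon z^r}{1-z+qp^mz^{d+r}}=\frac{\varepsilon z^r}{1-z}+O(z^{2r}).$$
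Since $z=\tau(1+O(\tau^r))$, the expansion of $\psi$ follows.

The contribution (5) equals $\frac1d\frac CU(1-\tau\psi')z^{-n-1}$. In (8), $C/U=1+O(z)$. In (7), at a root,
$$C=\frac{\varepsilon z^r(1-p^dz^d)}{1-z+\varepsilon z^r},\qquad\frac CU=\varepsilon z^r\frac{1-pz}{(1-z)^2}\,(1+O(z^r)).$$
On a small fixed circle $|z|=R_0$, $C/Q$ stays bounded as $t\to\infty$, so the integral over it is $O(R_0^{-n})$. This gives (B), with $n_0=-1$ in (8) and $n_0=\mu$ in (7).

Part 3. In the disc $tp^d|z|^d<1$ we have $Q=C\cdot(1-qzR)$ with $C\ne0$. The series $qzR$ has nonnegative coefficients and linear term $qz$, and is unbounded on the positive radius. So $qzR=1$ has a simple positive solution. By the triangle inequality, every other solution has larger modulus. ∎

## 4 Nonoverlapping runs and runs of exact size

Proof of parts 1 and 2 of Theorem 3.1) The variable $N_{n,1}$ is binomial. For $N_{n,2}$ we have $P_0=P_1=1$ and $P_n=qP_{n-1}+vP_{n-2}$, where $v=p(q+pt)$. Hence $P_n=\det(\operatorname{diag}(1,q,\ldots,q)+\sqrt{-v}\,J)$, with $J$ the adjacency matrix of a path. This vanishes only for real $\sqrt{-v}$, so only for real $t$.

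We treat the remaining cases together. For $N_{n,m}$ with $m\ge3$, put $\alpha=p$ and $\Pi=(1-pz)Q$. For $E_{n,m}$, put $\alpha=\sqrt p$ and $\Pi=Q$. Both thresholds then read $\alpha\le\frac{d-1}{d+1}$, and
$$\Pi=1-z+z^d(A+Bz).$$
Here $(A,B)=p^m(-t,\,pt+q)$ for $N_{n,m}$, and $(A,B)=qp^m(1-t)(1,-p)$ for $E_{n,m}$. For $t\ne1$ we have $A+B\ne0$, and the zeros of $\Pi$ are the solutions of
$$F(z):=z^d\,\frac{A+Bz}{z-1}=1.$$

Let $t_*=-1/p$ for $N_{n,m}$ and $t_*=1-p^{-m/2}/q$ for $E_{n,m}$. At $t_*$ we have $(A,B)=\alpha^{d-1}(1,-\alpha^2)$. For $y=\alpha z=e^{i\theta}$ this gives
$$F=y^d\,\frac{1-\alpha y}{y-\alpha}=e^{i\chi(\theta)},\qquad\chi'(\theta)=d-\frac{1-\alpha^2}{|1-\alpha y|^2},\tag{9}$$
with $\chi(0)=0$ and $\chi(2\pi)=2\pi(d-1)$.

*Necessity.* Let $\alpha>\frac{d-1}{d+1}$, so that $\chi'(0)=\chi'(2\pi)<0$. Then $\chi$ takes each of the $d$ values $0,2\pi,\ldots,2\pi(d-1)$ in the open interval $(0,2\pi)$. Together with $\theta=0$, this gives $d+1$ distinct zeros of $\Pi$. Thus all roots at $t_*$ are simple and minimal. There are at least three of them, so $\cos\theta$ takes at least two values on them.

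We differentiate $F=1$ with respect to $t$. For $E_{n,m}$ this gives
$$\frac{d\log z}{dt}=\frac1{(1-t_*)\chi'(\theta)}.$$
For $N_{n,m}$ it gives
$$\operatorname{Re}\frac{d\log z}{dt}=\operatorname{Re}\frac{p(1-y)}{(1-py)\chi'(\theta)}=\frac{p(1+p)(1-\cos\theta)}{2dp(1-\cos\theta)+q\,(d-1-(d+1)p)}.$$
Both are injective functions of $\cos\theta$. By Lemma 2.7, only finitely many $P_n$ have only real zeros.

*Sufficiency.* Let $\alpha\le\frac{d-1}{d+1}$. By Lemma 2.8,
$$\rho\le\frac{d+1}{d-1}\le\frac1\alpha.\tag{10}$$
For $N_{n,m}$ below the threshold, the zero supplied by that lemma differs from the extra zero $1/p$ of $\Pi$. At the threshold, (10) follows by continuity in $p$.

Fix a real $t\ne1$. On the circle $|z|=\rho$, the function $|1-z|^2-\rho^{2d}|A+Bz|^2$ is affine in $\operatorname{Re}z$ and vanishes at the minimal roots. If it is not identically zero, these roots have the same real part. At a nonreal one, $|F|$ has nonzero derivative along the circle, so the root is simple. Hence (C) holds.

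Suppose it is identically zero. Then $F(z)F(\rho^2/z)\equiv1$. Since $F$ has a pole at $1$, we get $A+B\rho^2=0$. For $E_{n,m}$ this means $\rho=1/\alpha$. For $N_{n,m}$, the identity $F(1/p)=1$ gives $F(p\rho^2)=1$. If $\rho<1/p$, then $p\rho^2$ would be a smaller root, so again $\rho=1/\alpha$.

By (10), this happens only at the threshold. The condition $|F|=1$ then gives $A=\pm\alpha^{d-1}$. The minus sign would give a root in $(0,1)$, so $t=t_*$. At the threshold, $\chi'$ in (9) is positive except for a double zero at $\theta=0$. Thus $1/\alpha$ is a triple zero of $\Pi$, and its other zeros on the circle are simple. Hence (C′) holds.

Below the threshold, $\log\rho$ is harmonic in $\mathbb H$ by Lemma 2.5. The same holds at the threshold, because $\rho$ is jointly continuous in $(p,t)$. Lemma 3.3 and Theorem 2.6 complete the proof. ∎

**Remark 4.1.** Part 2 does not hold for every $n$. The generating polynomial of $E_{2m+1,m}$ is
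$$1+qp^m(2+mq)(t-1)+qp^{2m}(t-1)^2,$$
whose zeros are nonreal if $q(2+mq)^2<4$. At the threshold $q<4/m$, so this occurs for all $m\ge36$. We do not know whether $N_{n,m}$ is Poisson binomial for every $n$ when $p\le\frac{m-1}{m+1}$.

## 5 Overlapping runs

In this section $r=\mu+1\ge2$. Since $m+1=d+r$, the divisibility condition of Theorem 3.1 is $r\mid d$.

Proof of part 3(a)) Give the block $0^\ell1$ the cost $\ell+1-df(\ell)$. Every cost is at least $1$, and it is at least $r$ if $f(\ell)\ge1$. A string with $N_{n,m,\mu}=y$ has total cost $w=n+1-dy$.

Let $w\ge r$ be bounded and put $J=\lfloor w/r\rfloor$. There are at most $w$ blocks, and at most $J$ of them have $f\ge1$. A block is determined by its cost and its value of $f$, so there are $O(n^{J-1})$ strings. Taking $J$ blocks with $f\ge1$ and cost $r$, followed by $w-rJ$ blocks with $\ell=0$, gives $\binom{y-1}{J-1}$ strings. Each string has probability of order $p^n$. Hence
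$$\Pr(N_{n,m,\mu}=y)\asymp p^nn^{\lfloor w/r\rfloor-1}.$$
Along $w\equiv n+1\pmod d$, the increments of $\lfloor w/r\rfloor$ are periodic integers with mean $d/r\notin\mathbb Z$. So they increase at some bounded $w$, and log-concavity fails there for all large $n$. ∎

Proof of part 3(b)) By (a) we may assume $r\mid d$. Suppose that infinitely many $P_n$ have only real zeros. By Lemmas 2.7 and 2.5, the minimal root is analytic in $\mathbb H$. By Lemma 3.3 it is positive for $t>0$. So for large $t$ it equals $\tau e^{-\psi(\tau)}$ with $|\arg\tau|<\pi/d$.

Thus $\operatorname{Re}(\psi(\tau)-\psi(e^{-2\pi i/r}\tau))\ge0$ for small $\tau$ with $\theta=\arg\tau\in(0,\pi/d)$. The leading term of this difference is
$$2\gamma|\tau|^{r+1}\sin(\pi/r)\,\sin\big(\pi/r-(r+1)\theta\big).$$
Therefore $d\ge r(r+1)$, that is, $m+1\ge(\mu+1)(\mu+3)$. ∎

**Lemma 5.1.** *Assume $r\mid d$ and $d\varepsilon\ge20r$. Let $t<0$, and let $\rho e^{i\theta}$ be a minimal root of (7) with $0\le\theta\le\pi/d$. Then $\theta<\pi/d$, and (C) holds at $t$.*

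Proof) Maximizing over $p$ gives $\varepsilon\le1/(2r)$. Lemma 2.8 gives $\rho\le\frac{d+r}{d-1}\le1+\varepsilon/10$, since this bound is less than $1/p$. Put $u=1-\rho$ and $\eta=\pi r/d$. Then
$$r\theta\le\eta\le\pi\varepsilon/20<0.08/r,\qquad\eta^2+\theta<\varepsilon/10.$$
The roots satisfy
$$z^dK(z)=\frac1{tp^d}<0,\qquad K(z)=1+\varepsilon\Big(1-\frac1t\Big)\frac{z^r}{1-z}.\tag{11}$$

If $\theta=\pi/d$, then $K(\rho e^{i\theta})$ is real, so $\sin r\theta=\rho\sin\mu\theta$. But $\sin r\theta-\sin\mu\theta>\theta/2$, while $(\rho-1)\sin\mu\theta\le\theta/20$. Hence $\theta<\pi/d$.

Put $\delta=\varepsilon(1-1/t)\rho^r$, $s(\varphi)=|1-\rho e^{i\varphi}|$ and $M(\varphi)=2\cos r\varphi-2\rho\cos\mu\varphi$. Then $|M|\le2s$ and
$$|K(\rho e^{i\varphi})|^2=1+\delta H(\varphi),\qquad H=(\delta+M)/s^2.$$
By (11), $H$ has the same value at all minimal roots.

If $u\ge0$, then $\delta\ge\varepsilon(1-ru)\ge\varepsilon-u/2$. If $u<0$, then $\delta\ge\varepsilon$ and $u\ge-\varepsilon/10$. In both cases $\frac34\delta+2u-|u|>\eta^2+\theta$. Since $M(\theta)\ge2u-\eta^2$ and $s(\theta)\le|u|+\theta$, we obtain
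$$\delta+M(\theta)>\delta/4+s(\theta)>0.\tag{12}$$

On $(0,\pi/(2r)]$, $s$ increases, and $M$ decreases because $\rho\mu<r$. So $H'<0$ wherever $H>0$ in this interval. Hence no other minimal root has argument in $[0,\pi/(2r)]$, and $\rho e^{i\theta}$ is simple if $\theta>0$.

Suppose $\rho e^{i\theta'}$ is a root with $\pi/(2r)\le\theta'\le\pi$. Write $s=s(\theta)$, $s'=s(\theta')$ and $v=2\sin(\theta'/2)\ge\sqrt2/r$. Then
$$s^2\le u^2+\rho\theta^2<u^2+\rho v^2=s'^2.$$
We obtain the contradiction $H(\theta')<H(\theta)$ in each of three cases.

*Case 1: $u\le1/(2r)$.* Here $s'\ge1.2/r$ and $s\le0.54/r$. So $s'\ge2s$, and (12) gives $H(\theta')\le\delta/(4s^2)+1/s<H(\theta)$.

In the other two cases it suffices to show $M(\theta')/s'^2<M(\theta)/s^2$.

*Case 2: $u>1/(2r)$ and $\rho\ge1/10$.* Let $s_1=(u^2+2\rho/r^2)^{1/2}$, so that $s_1\le\min(s',3u,2)$. Then
$$us_1-s^2\ge\frac{2\rho u}{r^2(s_1+u)}-\rho\theta^2\ge\frac\rho{3r^2}>\eta^2.$$
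Hence $s_1M(\theta)\ge2us_1-2\eta^2>2s^2$. It follows that $M(\theta)/s^2>2/s'\ge M(\theta')/s'^2$.

*Case 3: $\rho<1/10$.* If $|t|\le1$, then $|t|p^d\rho^d|K|<1$, contrary to (11). So $|t|>1$, $\delta\le\rho^2/2$, and $|\arg K|\le\rho^2$ on the circle.

By (11), $d\theta'$ is within $\rho^2$ of an odd multiple of $\pi$. Because $d/r$ is an integer, the distance from $r\theta'$ to $2\pi\mathbb Z$ is at least $\eta(1-\rho^2)$. This is the only use of divisibility in the lemma.

Let $\beta,\beta'$ be the arguments of $1/(1-z)$ at the two roots, and put $x=r\theta+\beta$. Then
$$\frac{M(\theta)}{s^2}=\frac{2\cos x}s,\qquad\frac{M(\theta')}{s'^2}=\frac{2\cos(r\theta'+\beta')}{s'}.$$
We have $0\le\beta,\beta'\le\rho v/0.9$ and $\beta\le\theta/9$. So $x<0.06v$, and the distance from $r\theta'+\beta'$ to $2\pi\mathbb Z$ is at least $x-3\rho v$. Therefore
$$\cos(r\theta'+\beta')\le\cos x+3\rho vx\le(1+0.2\rho v^2)\cos x.$$
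On the other hand, $s,s'\le1.1$ and $\theta\le0.03v$, so
$$\frac{s'}s-1=\frac{s'^2-s^2}{s(s+s')}\ge0.4\rho v^2.$$
These two estimates give the required inequality. ∎

Proof of part 3(c)) Let $S$ be the set of $t\le0$ having a minimal root with $|\arg z|\le\pi/d$. It is closed, and it contains $0$ by Lemma 3.3. By Lemmas 3.3 and 5.1, all minimal roots at a point of $S$ satisfy $|\arg z|<\pi/d$. So $S$ is also open in $(-\infty,0]$, and $S=(-\infty,0]$.

Thus (C) holds for every real $t$. Since $d\ge40r^2$, Lemma 3.3 gives (A) and (B). Apply Lemma 2.5 and Theorem 2.6. ∎

## 6 A fixed number of parameters

Write $D_n=D_{n,(m_1,\ldots,m_h)}$.

Proof of part 4(a)) Give the block $0^\ell1$ the cost $j(\ell+1)-(m_j+1)f(\ell)$. The cost is $0$ for $\ell=m_j$ and at least $j$ otherwise. By hypothesis it exceeds $j$ when $f(\ell)\notin\{0,j\}$.

A string with $D_n=y$ has total cost $w=j(n+1)-(m_j+1)y$. Let $w\ge0$ be bounded. At most $w/j$ blocks have positive cost, and strictly fewer if $j\nmid y$. These blocks have bounded length. So each such string has probability of order $\lambda^n$, where $\lambda^{m_j+1}=qp^{m_j}$.

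If $j\mid y$, we may arrange $y/j$ blocks with $\ell=m_j$ and $w/j$ blocks with $\ell=0$ in any order. Thus $\Pr(D_n=y)\asymp\lambda^nn^{w/j}$ if $j\mid y$, and $\Pr(D_n=y)=o(\lambda^nn^{w/j})$ otherwise. Since $w$ is affine in $y$, log-concavity fails between two consecutive multiples of $j$ for all large $n$. ∎

Proof of part 4(b)) Let $C$ and $Q$ be the numerator and denominator in (6). Put $d=m_1+1$, $c=qp^{m_1}$ and $w=ctz^d$. Then
$$Q=\tilde Q(z,w):=1-z-(w-cz^d)\sum_{i=1}^h(pw/q)^{i-1}(pz)^{m_i+1-id},$$
and all exponents are nonnegative. As $p\to0$, $\tilde Q\to1-z-w$ on compact subsets of $\mathbb C^2$, uniformly in $h$ and the $m_i$. Below, $o(1)$ refers to this limit.

For $p$ below an absolute constant, the zeros of $\tilde Q$ in $|z|\le13$, $|w|\le20$ form an analytic graph $w=W(z)=1-z+o(1)$. On this graph $\tilde Q_w\ne0$. Also $|\tilde Q|\ge1$ where $|z|\le13$ and $|w|=20$.

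The equation $W(z)=ctz^d$ has a solution with $|z|\le12$ for every $t$. This follows from Rouché's theorem, on $|z|=3$ if $|ct|3^d\le1$ and on $|z|=12$ otherwise. Since $|w|$ is nondecreasing in $|z|$, all minimal roots lie on the graph. This gives (A).

Since $W(1)=c$, we can write $W(z)-cz^d=(1-z)g(z)$. Here $g=1+o(1)$, and $g$ is real on the real axis. The minimal roots solve $(1-z)g(z)=c(t-1)z^d$. For $z=\rho e^{i\varphi}$ with $\rho\le12$ and $0<\varphi<\pi$,
$$\frac\partial{\partial\varphi}\log|(1-z)g(z)|=\frac{\operatorname{Im}z}{|1-z|^2}-\operatorname{Im}\frac{zg'}g\ge\Big(\frac1{169}-o(1)\Big)\operatorname{Im}z>0.$$
This gives (C) for every real $t$.

Finally put $t=W(0)\tau^{-d}/c$. For small $\tau$, the roots inside the circle $|w|=20$ solve $(z/\tau)^d=W(z)/W(0)$. They are $\omega\tau e^{-\psi(\omega\tau)}$, $\omega^d=1$, with $\psi'(0)=-W'(0)/(dW(0))>0$. The contribution (5) is
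$$-\frac{C\,(1-\tau\psi')}{d\,W\tilde Q_w}\,z^{-n-1},$$
whose first factor is analytic and nonzero at $\tau=0$. The circle has radius $|\tau|/\vartheta$, where $\vartheta=(W(0)/20)^{1/d}<1$, and $C/Q$ is bounded on it. This gives (B) with $r=1$. Apply Lemma 2.5 and Theorem 2.6. ∎

**Remark 6.1.** Parts 3 and 4 are not complete classifications. Part 3 leaves open the case where $\mu+1$ divides $m+1$ and neither (b) nor (c) applies. For $h=2$ and $p\le p_0$, part 4 decides every pair $(m_1,m_2)$ except those with $m_2\in\{2m_1-1,2m_1\}$. Our proofs give no explicit bound on how large $n$ must be.
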